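# Measuring Generalization with Unmatched Mass: A Short Proof of the $k$-Variance Margin Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin bound of Chuang, Mroueh, Greenewald, Torralba and Jegelka controls test error by the cost of transporting one sample of features onto another. We give a short proof with the same constants. The idea is to count the mass that must travel farther than the margin allows. This single statistic bounds the generalization gap of every predictor in the class, so no surrogate loss, empirical process or duality is needed. We also determine the scope of the bound. Its original proof implicitly uses exact class proportions and Lipschitz constants shared by all predictors. Without either condition, the printed uniform inequality is false. Our argument removes both conditions at an additive cost of order $\sqrt{K/m}$, for $K$ classes and $m$ samples, and this order is necessary.

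## 1 Introduction

A classifier should generalize when the features of each class lie close together relative to its margin. Chuang et al. [2] quantify this with the $k$-variance, the expected Wasserstein distance between two independent samples. In notation recalled below, their main result (Theorem 2 of [2]) asserts that, with probability at least $1-\delta$, all predictors $f\in\mathcal F$ satisfy

$$
R_\mu(f\circ\phi)\le \hat R_{\gamma,m}(f\circ\phi)+\mathbb E_{c\sim p}\left[\frac{\mathrm{Lip}(\rho_f(\cdot,c))}{\gamma}\mathrm{Var}_{m_c}(\phi_\#\mu_c)\right]+\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{1}
$$

Their proof adapts the Rademacher argument. It replaces the error by a ramp loss, concentrates the supremum of the resulting empirical process, splits that supremum by class, symmetrizes each part, and applies Kantorovich–Rubinstein duality.

We start from a more elementary observation. Pair test points with training points of the same class. If a test point is misclassified, then either its partner has a small margin or the two are far apart. The smallest possible fraction of distant pairs does not depend on the predictor. Markov's inequality bounds its mean by the second term of (1), and McDiarmid's inequality bounds its deviation by the third.

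The statement needs some care. The proof in [2] bounds a supremum over $\mathcal F$ using $\mathrm{Lip}(\rho_f(\cdot,c))$, so this constant must be valid for all of $\mathcal F$. It also identifies the empirical class frequencies with $p$. We prove (1) exactly under these two conventions, and we show that it is false if either is dropped.

Our contributions are:

- a short proof of the $k$-variance margin bound with unchanged constants, for arbitrary class sizes and class weights (Theorem 4);
- an extension to i.i.d. labels and to each predictor's own Lipschitz constants, valid for all margins $\gamma$ at once (Theorem 7);
- counterexamples showing that both additional terms in this extension are needed (Proposition 8).

The proof of the main theorem consists only of Lemma 2 and the argument in Section 4.1.

## 2 Related Work

**Margin Bounds and Optimal Transport.** The route through Lipschitz surrogate losses and symmetrization is classical; see Koltchinskii and Panchenko [5]. Chuang et al. [2] combine it with the $k$-variance of Solomon et al. [10]. Li et al. [6] invoke the resulting theorem to study graph encoders. Park et al. [8] give a transductive analogue, again through the ramp loss, which includes a term for unequal class proportions.

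Hou et al. [3] control a Wasserstein distance directly. Their bounds allow the Lipschitz constants of the learned predictor, and they contain a term of the form $\sqrt{K/m}$ for a partition into $K$ cells. However, their confidence term is multiplied by a Lipschitz constant and a diameter, so it does not recover (1). Comparing test points with nearby training points is also the basis of the robustness bounds of Xu and Mannor [12].

**Transport with a Threshold Cost.** The cost that charges one for a distant pair and zero otherwise goes back to Strassen [11]. Bhagoji et al. [1] and Pydi and Jog [9] apply it between two different classes to characterize adversarial risk, and [9] also compares it with Wasserstein distances. Jog [4] studies its estimation from samples. We borrow this cost and apply it between two samples of the same class.

## 3 Optimal Transport and Unmatched Mass

Fix a measurable encoder $\phi:\mathcal X\to\mathbb R^d$ and a distribution $\nu$ on $\mathcal X$. For tuples $S=(x_1,\dots,x_k)$ and $\tilde S=(\tilde x_1,\dots,\tilde x_k)$, write $d_{ij}=\|\phi(x_i)-\phi(\tilde x_j)\|$. A *plan* $\pi$ is a joint law of two indices $I,J$, each uniform on $\{1,\dots,k\}$. The Wasserstein-1 distance between the encoded samples and the $k$-variance are defined by

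$$
\mathcal W(S,\tilde S)=\min_\pi \mathbb E_\pi[d_{IJ}],\qquad
\mathrm{Var}_k(\phi_\#\nu)=\mathbb E_{S,\tilde S\sim\nu^k}\,\mathcal W(S,\tilde S),
$$

where $S$ and $\tilde S$ are independent. We use the convention $0\cdot\infty=0$.

**Definition 1 (Unmatched mass).** For $\lambda\ge0$ and $S\in\mathcal X^k$, let

$$
U_\lambda(S)=\mathbb E_{\tilde S\sim\nu^k}\Big[\min_\pi \mathbb P_\pi(\lambda d_{IJ}>1)\Big].
$$

This is the expected fraction of a fresh sample that cannot be matched to $S$ within distance $1/\lambda$. The minimum is a function of the $k^2$ indicators $\mathbf 1[\lambda d_{ij}>1]$, so it is measurable.

**Lemma 2.**

1. *Replacing one point of $S$ changes $U_\lambda(S)$ by at most $1/k$.*
2. *We have $U_\lambda(S)\le\lambda\,\mathbb E_{\tilde S}\mathcal W(S,\tilde S)$, and hence $\mathbb E_{S\sim\nu^k}U_\lambda(S)\le\lambda\,\mathrm{Var}_k(\phi_\#\nu)$.*

*Proof.* Replacing $x_i$ affects the event $\{\lambda d_{IJ}>1\}$ only when $I=i$, which has probability $1/k$ under every plan. Markov's inequality gives $\mathbb P_\pi(\lambda d_{IJ}>1)\le\lambda\,\mathbb E_\pi[d_{IJ}]$. Both bounds survive minimizing over $\pi$ and averaging over $\tilde S$. ∎

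The first property is the reason for using a threshold. One point can change $\mathcal W$ by an arbitrarily large amount, but it carries only $1/k$ of the mass.

We use one standard concentration result, which is also used in [2].

**Lemma 3 (McDiarmid [7]).** *Let $g$ be a measurable function of $n$ independent random variables. Suppose that replacing its $i$-th argument changes $g$ by at most $b_i$. Then, for $t>0$,*

$$
\mathbb P(g-\mathbb Eg\ge t)\le\exp\Big(-2t^2\Big/\sum_{i=1}^n b_i^2\Big).
$$

## 4 Generalization Bounds with Unmatched Mass

We adopt the setting of [2]. Let $\mu$ be a distribution on $\mathcal X\times\{1,\dots,K\}$, with class probabilities $p(c)$ and class-conditional laws $\mu_c$. The encoder $\phi$ is fixed, and $\mathcal F$ is a set of measurable predictors $f=(f_1,\dots,f_K)$. The margin is

$$
\rho_f(z,c)=f_c(z)-\max_{y\ne c}f_y(z),
$$

and $\mathrm{Lip}(\rho_f(\cdot,c))$ denotes its Lipschitz constant on $\phi(\mathcal X)$.

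The training set has $m$ points, of which $m_c$ have label $c$. Given the labels, the class samples $S_c\sim\mu_c^{m_c}$ are independent. This covers i.i.d. sampling from $\mu$, and also *stratified* sampling, where $m_c=m\,p(c)$. Define

$$
R_c(f)=\mathbb P_{x\sim\mu_c}\big(\rho_f(\phi(x),c)\le0\big),\qquad
\hat R_c(f)=\frac1{m_c}\sum_{x\in S_c}\mathbf 1[\rho_f(\phi(x),c)\le\gamma],
$$

and abbreviate $V_c=\mathrm{Var}_{m_c}(\phi_\#\mu_c)$. For an empty class, set $\hat R_c=V_c=0$. The risk and the empirical margin risk are

$$
R_\mu(f\circ\phi)=\sum_c p(c)R_c(f),\qquad \hat R_{\gamma,m}(f\circ\phi)=\sum_c\frac{m_c}{m}\hat R_c(f).
$$

### 4.1 The Margin Bound with $k$-Variance

**Theorem 4.** *Fix $\gamma>0$, $\delta\in(0,1)$, the class sizes $m_c$, and weights $w_c\ge0$. Suppose that $\mathrm{Lip}(\rho_f(\cdot,c))\le L_c<\infty$ for all $f\in\mathcal F$ and all $c$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

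$$
\sum_c w_cR_c(f)\le\sum_c w_c\hat R_c(f)+\sum_c w_c\frac{L_c}{\gamma}V_c+\sqrt{\frac{\log(1/\delta)}2\sum_c\frac{w_c^2}{m_c}}, \tag{2}
$$

*where the sums run over nonempty classes. In particular, for a stratified sample, the choice $w=p$ gives*

$$
R_\mu(f\circ\phi)\le \hat R_{\gamma,m}(f\circ\phi)+\mathbb E_{c\sim p}\left[\frac{L_c}{\gamma}\mathrm{Var}_{m_c}(\phi_\#\mu_c)\right]+\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{3}
$$

*Proof.* Fix $f$ and a nonempty class $c$, and compare $S_c=(x_i)$ with a tuple $\tilde S=(\tilde x_j)$ of the same size. If $\tilde x_j$ has margin at most $0$ and $L_cd_{ij}\le\gamma$, then $x_i$ has margin at most $\gamma$. Hence every plan satisfies

$$
\mathbb P_\pi\big(\rho_f(\phi(\tilde x_J),c)\le0\big)\le\hat R_c(f)+\mathbb P_\pi(L_cd_{IJ}>\gamma).
$$

The left side is the error rate on $\tilde S$, whatever the plan. Minimizing over $\pi$ and averaging over $\tilde S\sim\mu_c^{m_c}$ gives

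$$
R_c(f)\le\hat R_c(f)+U_{L_c/\gamma}(S_c)\qquad\text{for every }f\in\mathcal F\text{ and every }S_c, \tag{4}
$$

where $U$ is taken with $\nu=\mu_c$.

The statistic $g=\sum_c w_cU_{L_c/\gamma}(S_c)$ does not depend on $f$. By Lemma 2, its mean is at most $\sum_c w_cL_cV_c/\gamma$, and each of the $m_c$ points of class $c$ changes it by at most $w_c/m_c$. Lemma 3 applied to $g$ now gives (2). If $w_c=p(c)=m_c/m$, then $\sum_c w_c^2/m_c=1/m$, which gives (3). ∎

**Relation to the original statement.** Inequality (3) is Theorem 2 of [2] under the two conventions of its proof. We assume no bound on the features or the scores. Two other readings of that theorem are also covered.

- The appendix of [2] works with the reweighted empirical risk $\sum_c p(c)\hat R_c$, and its notation gives each class the same number of samples, say $n$. This is (2) with $w=p$, whose last term is then at most $\sqrt{\log(1/\delta)/(2n)}$.
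- If $f$ is fixed before an i.i.d. sample is drawn, then (1) holds as printed. Indeed, $\mathbb E\hat R_{\gamma,m}\ge R_\mu$, so Lemma 3 applied to $-\hat R_{\gamma,m}$ gives (1) even without its middle term.

The literal uniform reading is the subject of Sections 4.3 and 5.

### 4.2 Gradient-Normalized Margins

The proof uses only the sign of the margin and its Lipschitz bound. For $\epsilon>0$, the gradient-normalized margin $\tilde\rho_f=\rho_f/(\|\nabla_\phi\rho_f\|+\epsilon)$ has the same sign as $\rho_f$. Theorem 4 therefore also holds with $\tilde\rho_f$ in the empirical risk and in the Lipschitz assumption. This recovers Theorem 4 of [2] under the same conventions.

Theorem 4 does not even require continuous margins. It suffices that every point within feature distance $\gamma/L_c$ of a point with nonpositive class-$c$ margin has class-$c$ margin at most $\gamma$.

### 4.3 Random Class Sizes and Learned Lipschitz Constants

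We now remove the two conventions. The mismatch in class proportions is the total variation distance

$$
\tau=\sum_c\Big(p(c)-\frac{m_c}m\Big)_+=\frac12\sum_c\Big|p(c)-\frac{m_c}m\Big|.
$$

It is zero for stratified samples. For i.i.d. samples,

$$
\mathbb E\tau\le\frac12\sum_c\sqrt{\frac{p(c)}m}\le\frac12\sqrt{\frac Km}.
$$

One label changes $\tau$ by at most $1/m$, so Lemma 3 also gives $\mathbb P(|\tau-\mathbb E\tau|\ge t)\le2e^{-2mt^2}$.

**Corollary 5.** *Under the Lipschitz assumption of Theorem 4, for an i.i.d. sample, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies (3) with $\tau$ added to the right side.*

*Proof.* Condition on the labels and take $w_c=\min\{p(c),m_c/m\}$. Then

$$
R_\mu\le\sum_c w_cR_c+\tau,\qquad \sum_c w_c\hat R_c\le\hat R_{\gamma,m},\qquad w_c\le p(c),\qquad \sum_{c:\,m_c\ge1}\frac{w_c^2}{m_c}\le\frac1m. \tag{5}
$$

Substitute these inequalities into (2). ∎

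Since (4) is deterministic, it also holds with the Lipschitz constant of a predictor chosen after seeing the data. To use this, we need to control the unmatched mass at all scales at once.

**Lemma 6 (All scales).** *In the setting of Section 3, let*

$$
\Psi(S)=\sup_{\lambda\ge0}\big[U_\lambda(S)-\lambda\,\mathrm{Var}_k(\phi_\#\nu)\big].
$$

*Replacing one point changes $\Psi$ by at most $1/k$, and $\mathbb E_{S\sim\nu^k}\Psi(S)\le1/\sqrt{2k}$.*

**Theorem 7 (Learned Lipschitz constants).** *Fix $\delta\in(0,1)$, and let the sample be i.i.d. or stratified. With probability at least $1-\delta$, for all $\gamma>0$ and all $f$ with Lipschitz margins,*

$$
R_\mu(f\circ\phi)\le \hat R_{\gamma,m}(f\circ\phi)+\mathbb E_{c\sim p}\left[\frac{\mathrm{Lip}(\rho_f(\cdot,c))}{\gamma}V_c\right]+\sqrt{\frac{\log(1/\delta)}{2m}}+\tau+\sqrt{\frac K{2m}}.
$$

The proofs are in Appendices A.1 and A.2. They use convexity in place of the usual union bound over scales [5], so no iterated logarithm appears. Theorem 7 allows $\gamma$ to depend on the learned predictor, as it does in the normalized margins of [2, Section 5].

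## 5 Analysis: Necessity of the Additional Terms

Neither additional term in Theorem 7 can be dropped. For a finite class $\mathcal F$, let

$$
\Delta=\max_{f\in\mathcal F}\left\{R_\mu(f\circ\phi)-\hat R_{\gamma,m}(f\circ\phi)-\mathbb E_{c\sim p}\left[\frac{\mathrm{Lip}(\rho_f(\cdot,c))}{\gamma}V_c\right]\right\}.
$$

The literal uniform reading of (1) says that $\Delta\le\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.

**Proposition 8.** *Fix $\gamma>0$, let $p$ be uniform, and let $m=K^2$. There is an absolute constant $a>0$ with the following property. In each setting below, there are distributions with features in $\mathbb R$ and finite product classes $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_K$ for which*

$$
\mathbb P\big(\Delta\ge a\sqrt{K/m}\big)\to1\qquad\text{as }K\to\infty.
$$

1. *The sample is i.i.d. and every $V_c$ is zero, so the Lipschitz constants play no role. In this example $\Delta=\tau$.*
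2. *The sample is stratified, so $\tau=0$.*

For every fixed $\delta$, the uniform inequality (1) therefore fails in both settings with probability tending to one. In the first example, the predictor gives up the classes that happen to be underrepresented. In the second, it uses a large Lipschitz constant only on the classes whose samples happen to be unusually uneven. The constructions are in Appendix A.3.

## 6 Conclusion

The $k$-variance margin bound follows from one deterministic fact: within each class, the test error exceeds the empirical margin error by at most the unmatched mass. The mean and the deviation of that mass give the remaining two terms of the bound. Allowing random class sizes and learned Lipschitz constants costs an additional term of order $\sqrt{K/m}$, which cannot be avoided in general. As in the original theorem, the encoder is fixed independently of the sample.

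## Appendix A: Proofs

Nothing in this appendix is needed for Theorem 4.

### A.1 Proof of Lemma 6

Write $V=\mathrm{Var}_k(\phi_\#\nu)$. If $V=\infty$, then $\Psi=U_0=0$, so assume $V<\infty$. Let $D(S)=\mathbb E_{\tilde S}\mathcal W(S,\tilde S)$, which has mean $V$. For $r\ge0$, define

$$
\Psi_r(S)=\sup_{\lambda\ge0}\big[U_\lambda(S)-\lambda r\big]\in[0,1],\qquad \psi(r)=\mathbb E\Psi_r(S).
$$

Thus $\Psi=\Psi_V$. Since $U_\lambda$ is nondecreasing in $\lambda$, the supremum may be restricted to rational $\lambda$, so $\Psi_r$ is measurable. By Lemma 2(1), one point changes $\Psi_r$ by at most $1/k$. As a supremum of affine functions of $r$, it is convex in $r$. Hence $\psi$ is nonnegative and convex, and so is $\psi^2$.

We now use the standard device of bounding the mean of a concentrated function through the probability that it vanishes (see [7]). By Lemma 2(2), $\Psi_r(S)=0$ whenever $D(S)\le r$. Lemma 3 applied to $-\Psi_r$ gives

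$$
F(r):=\mathbb P(D\le r)\le\mathbb P(\Psi_r=0)\le e^{-2k\psi(r)^2},
$$

where the case $\psi(r)=0$ is trivial.

Since $F$ is the distribution function of $D$, we have $\mathbb P(F(D)\le u)\le u$ for $u\in[0,1]$. Jensen's inequality therefore yields

$$
2k\,\psi(V)^2\le\mathbb E\big[2k\,\psi(D)^2\big]\le\mathbb E\log\frac1{F(D)}=\int_0^\infty\mathbb P\big(F(D)<e^{-t}\big)\,dt\le1.
$$

Thus $\mathbb E\Psi=\psi(V)\le1/\sqrt{2k}$. ∎

### A.2 Proof of Theorem 7

Condition on the labels, and let all sums run over nonempty classes. Let $\Psi^{(c)}$ be the function of Lemma 6 for $\nu=\mu_c$ and $k=m_c$. Applying (4) to the class $\{f\}$ shows that, for every sample, every $\gamma>0$ and every $f$ with Lipschitz margins,

$$
R_c(f)\le\hat R_c(f)+\frac{\mathrm{Lip}(\rho_f(\cdot,c))}{\gamma}V_c+\Psi^{(c)}(S_c). \tag{6}
$$

Take $w_c=\min\{p(c),m_c/m\}$ and $g=\sum_c w_c\Psi^{(c)}(S_c)$. This statistic depends on neither $f$ nor $\gamma$. By Lemma 6 and the Cauchy–Schwarz inequality,

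$$
\mathbb Eg\le\frac1{m\sqrt2}\sum_c\sqrt{m_c}\le\sqrt{\frac K{2m}}.
$$

One point changes $g$ by at most $1/m$. By Lemma 3, with probability at least $1-\delta$,

$$
g\le\sqrt{\frac K{2m}}+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

Multiply (6) by $w_c$, sum over $c$, and apply (5). ∎

### A.3 Proof of Proposition 8

In both examples, $\mathcal X$ is a finite subset of $\mathbb R$ and $\phi$ is the identity. Note that $\sqrt{K/m}=1/\sqrt K$. Let $\xi$ be a standard Gaussian variable.

**Random class sizes.** Let $\mathcal X=\{1,\dots,K\}$, let $\mu_c$ be the point mass at $c$, and let $\mathcal F_c=\{0,\,2\gamma\mathbf 1_{\{c\}}\}$. Every $V_c$ is zero. All classes occur in the sample with probability at least $1-Ke^{-K}$, so the conclusion does not depend on our convention for empty classes.

The margin of class $c$ at the point $c$ is $0$ if $f_c=0$, and $2\gamma$ otherwise. Hence

$$
R_\mu(f\circ\phi)-\hat R_{\gamma,m}(f\circ\phi)=\sum_{c:\,f_c=0}\Big(\frac1K-\frac{m_c}m\Big).
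$$

Maximizing over $f$ gives $\Delta=\tau$.

The class size $m_1$ is $\mathrm{Bin}(K^2,1/K)$. By the central limit theorem, $(m_1-K)/\sqrt K$ converges in law to $\xi$. Its second moment is at most $1$, so its first absolute moment also converges. Therefore

$$
\sqrt K\,\mathbb E\tau=\frac{\mathbb E|m_1-K|}{2\sqrt K}\to\frac1{\sqrt{2\pi}}.
$$

For each $\varepsilon>0$, the concentration bound in Section 4.3 gives $\mathbb P(\sqrt K\,|\tau-\mathbb E\tau|\ge\varepsilon)\le2e^{-2K\varepsilon^2}$. Thus $\sqrt K\,\Delta\to1/\sqrt{2\pi}$ in probability.

**Learned Lipschitz constants.** Now $m_c=K$ for every class. For $c<K$, let $\mu_c$ be uniform on the pair

$$
P_c=\{c(K+1),\ c(K+1)+1\}.
$$

Let $\mu_K$ be the point mass at $0$, and let $\mathcal X$ be the union of these supports. Points of different classes are at distance at least $K$. Set

$$
\mathcal F_c=\{2\gamma\mathbf 1_{P_c}\}\quad(c<K),\qquad
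\mathcal F_K=\{2\gamma\mathbf 1_B:\ B\subseteq\mathcal X\setminus\{0\}\}.
$$

Class $K$ has $R_K=\hat R_K=1$ and $V_K=0$, so it contributes nothing to $\Delta$.

For $c<K$, the margin $\rho_f(x,c)$ equals $2\gamma\mathbf 1[x\notin B]$ on $P_c$. It equals $-2\gamma$ on every other pair, and $0$ at the origin. Consequently,

$$
\frac{\mathrm{Lip}(\rho_f(\cdot,c))}{\gamma}\le2\cdot\mathbf 1[B\cap P_c\ne\emptyset]+\frac4K. \tag{7}
$$

Let $N_c\sim\mathrm{Bin}(K,1/2)$ count the training points at the left point of $P_c$, and let $\tilde N_c$ be an independent copy. The two points of $P_c$ are at distance one, so

$$
V_c=\frac{\mathbb E|N_c-\tilde N_c|}K\le\frac1{\sqrt{2K}}. \tag{8}
$$

Put $Z_c=|N_c-K/2|/\sqrt K$. Let $B$ consist of the less frequently sampled point of each pair with $Z_c>\sqrt2$. For these classes, $R_c-\hat R_c=Z_c/\sqrt K$. For the other classes $c<K$, we have $R_c=\hat R_c=0$. Together with (7) and (8), this gives

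$$
\sqrt K\,\Delta\ge\frac1K\sum_{c<K}(Z_c-\sqrt2)_+-\frac{2\sqrt2}K.
$$

The summands are i.i.d., with second moment at most $\mathbb EZ_c^2=1/4$. By the central limit theorem and this moment bound, their common mean tends to

$$
b=\mathbb E\big(|\xi|/2-\sqrt2\big)_+>0.
$$

By Chebyshev's inequality, the lower bound on $\sqrt K\,\Delta$ tends to $b$ in probability.

Both claims follow with $a=\frac12\min\{b,\,1/\sqrt{2\pi}\}$. ∎
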